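# The Price of Scoring Credal Predictors: Sample Complexity of Epistemic Learning from Random Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner supervised with credal sets should predict credal sets that reflect its supervision, and the usual way to attempt this is to design a loss. We study how well any such design can work when annotations are random. The target is the conditional Aumann mean of the labels, assumed to lie in a given class of $M$ predictors. Error is mean Hausdorff distance, and sample sizes are worst-case over classes and distributions.

For $K$ outcomes and small error $\varepsilon$, comparing predictors in pairs attains the optimal sample size $\Theta(\log M/\varepsilon^2)$. We contrast this with minimising a score that does not depend on the class, but need not be additive, convex, proper or computable. The best score loses a constant factor for belief functions and a factor $\Theta(K)$ for probability intervals. For $k$-monotone lower probabilities the factor lies between order $2^{(1-\eta)K}$ and order $2^K$, for fixed $k\ge2$ and $\eta>0$ and large $K$. For arbitrary credal sets with fixed $K\ge5$, the exponent of $1/\varepsilon$ lies between $K/2-1$ and $K/2$. These separations persist if the prediction need only come close to containing the true label distribution. For finite-dimensional, centrally symmetric label families and small $\varepsilon$, we characterise the sample size by a Hilbert factorisation norm and show that least squares is optimal among scores. The lower bounds come from Condorcet cycles among credal predictors.

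## 1 Introduction

Annotation evidence often determines only a set of plausible label distributions. Wang and Chau (2026) propose to carry this information into prediction by learning credal sets from credal labels. Their pessimistic–optimistic credal classifier (POCC) trains two heads and reports the segment between them. Their guarantee concerns the midpoint of that segment, and assumes that each label is a fixed function of the input containing the true distribution. They leave open the treatment of random annotations and the validity of the predicted set.

With precise labels, cross-entropy selects an accurate predictor from any well-specified finite class at the optimal worst-case rate, whatever the number of outcomes. It is natural to seek its counterpart for credal labels. Consistent losses exist, such as least squares on support functions (Kurisu et al., 2025). The question is whether any loss is statistically efficient.

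We show that the counterpart exists for belief functions and does not exist for three other standard models. The obstruction is that a loss, like an evaluation metric, places all predictors in a single order. Pairwise comparisons need not be transitive, and they can be exponentially more efficient.

| Labels and predictions | Best learner | Best score |
|---|---|---|
| Belief functions | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Probability intervals | $\varepsilon^{-2}$ | $K\varepsilon^{-2}$ |
| $k$-monotone ($k,\eta$ fixed, $K$ large) | $\varepsilon^{-2}$ | $2^{(1-\eta)K}\varepsilon^{-2}$ to $2^K\varepsilon^{-2}$ |
| All credal sets ($K\ge5$ fixed) | $\varepsilon^{-2}$ | $\varepsilon^{1-K/2}$ to $\varepsilon^{-K/2}$ |

*Table 1: Order of the sample size divided by $\log M$, for small $\varepsilon$, in the worst case over well-specified classes of $M$ predictors.*

Our contributions are as follows.

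- **A lower bound for every score.** A geometric condition on the label family forces every class-independent score to need many samples. With fewer, it may select a set that misses the true distribution although the class contains one that covers it (Theorem 2).
- **Matching or nearly matching losses.** Explicit additive losses give the upper bounds in the last column of Table 1 (Theorem 1).
- **A characterisation for symmetric families.** For finite-dimensional, centrally symmetric families and small $\varepsilon$, one geometric quantity determines the cost of scoring up to absolute constants (Theorem 3).

## 2 Background

**Credal Sets.** Let $\Delta$ be the probability simplex on $[K]$, with $K\ge2$. A credal set is a non-empty closed convex $C\subseteq\Delta$. Its support function is $h_C(f)=\max_{q\in C}\langle q,f\rangle$. By the minimax theorem,

$$e(C,C'):=\max_{p\in C}\mathrm{TV}(p,C')=\max_{f\in[0,1]^K}\big(h_C(f)-h_{C'}(f)\big).$$

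The Hausdorff distance under total variation is $d(C,C')=\max\{e(C,C'),e(C',C)\}$.

**Standard Models.** A set function $g$ with $g(\varnothing)=0$ and $g([K])=1$ is *$k$-monotone* if

$$\partial_Ig(A):=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(A\cup J)\ge0\qquad(A\cap I=\varnothing,\ 1\le|I|\le k).$$

We identify $g$ with its core $\{q\in\Delta:q(A)\ge g(A)\text{ for all }A\}$. For $k\ge2$, the support function of the core is the Choquet integral (see Chateauneuf and Jaffray, 1989). Thus, for $f\in[0,1]^K$,

$$h_g(f)=\int_0^1\big(1-g(\{f\le t\})\big)\,dt,\qquad d(g,g')=\max_A|g(A)-g'(A)|.\tag{1}$$

A *belief function* has the form $g(A)=\sum_{F\subseteq A}\mu(F)$, where the mass function $\mu$ is a distribution on non-empty sets. It is $k$-monotone for every $k$, and $\mu$ depends linearly on $g$.

A set of *probability intervals* is $\{q\in\Delta:l_y\le q_y\le u_y\text{ for all }y\}$, where we take the bounds to be attained. It is a 2-monotone core with upper probability $\min\{u(A),1-l(A^c)\}$ (de Campos et al., 1994).

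**Learning Uncertainty by Loss Minimisation.** Known impossibility results concern the truthful elicitation of second-order uncertainty from precise outcomes (Seidenfeld et al., 2012; Bengs et al., 2023). Credal supervision avoids that difficulty because the target is identifiable. Our obstruction concerns sample size. Appendix A discusses further related work.

## 3 Epistemic Learning from Random Credal Supervision

We observe independent copies $(X_i,Q_i)_{i\le n}$ of an input $X$ and a random credal label $Q$. Inputs lie in a fixed infinite standard Borel space. A *kernel* is a measurable map from inputs to credal sets.

**Definition 1 (Mean Kernel).** The mean kernel $\bar Q$ is defined by $h_{\bar Q(x)}=\mathbb E[h_Q\mid X=x]$. A conditional label distribution $p_0$ is *compatible* if $p_0(X)\in\bar Q(X)$ almost surely. The error of a kernel $C$ is

$$\operatorname{err}(C)=\mathbb E\,d\big(C(X),\bar Q(X)\big).$$

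This kernel is the conditional Aumann expectation (Molchanov, 2005). The compatible distributions are those of the form $\mathbb E[q\mid X]$ for a random $q\in Q$. Compatibility therefore holds under almost-sure coverage, and for candidate sets containing the realised outcome. It also holds for any relaxation of vote frequencies when the votes are drawn from $p_0(x)$.

**Proposition 1 (Consequences of Small Error).** *Suppose $\operatorname{err}(C)\le\varepsilon$.*

1. *Every compatible $p_0$ satisfies $\mathbb E\,\mathrm{TV}(p_0(X),C(X))\le\varepsilon$.*
2. *For every predictor and every $[0,1]$-valued loss, the pessimistic and optimistic risks under $C$ are within $\varepsilon$ of those under the supervision.*
3. *The total-variation diameters of $C(X)$ and $\bar Q(X)$ differ by at most $2\varepsilon$ in mean.*

Small error thus gives approximate coverage, the credal risk profiles of Wang and Chau for bounded losses, and their uncertainty score.

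### 3.1 Score-Based Learners

Fix a family $\mathcal K$ of credal sets. An *instance* consists of a law of $(X,Q)$ with $Q\in\mathcal K$, and a class $\mathcal H$ of at most $M$ kernels with values in $\mathcal K$, such that $\bar Q\in\mathcal H$. A learner receives $\mathcal H$ and the sample, and returns a kernel.

**Definition 2 (Score-Based Learner).** A learner is *score-based* if it uses the sample and an independent random seed to order all kernels totally, without reference to $\mathcal H$, and then returns the first member of $\mathcal H$.

The order may depend on $\mathcal K,M,\varepsilon,n$ and the input distribution. We require only that comparisons be measurable. The definition covers empirical risk minimisation with any loss, and also regularisers, priors and batch-level objectives, provided that they and the tie-breaking rule do not depend on $\mathcal H$. For $M=2$, it covers choosing between two models by a per-model evaluation metric. In the language of choice theory, it expresses independence of irrelevant alternatives (Arrow, 1959).

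Let $n_{\rm any}$ be the least $n$ for which some learner has error at most $\varepsilon$ with probability at least $9/10$ on every instance. Define $n_{\rm score}$ in the same way using score-based learners.

### 3.2 Learning by Pairwise Comparison

Our benchmark adapts the minimum-distance method of Yatracos (1985). For each unordered pair $\{C,C'\}\subseteq\mathcal H$, fix an orientation and choose measurable $f(x)\in[0,1]^K$ and $s(x)\in\{\pm1\}$ such that

$$s(x)\big(h_{C(x)}(f(x))-h_{C'(x)}(f(x))\big)=d(C(x),C'(x)).$$

The *discrepancy* of either member $G$ of this pair is

$$\Big|\frac1n\sum_is(X_i)\big(h_{G(X_i)}(f(X_i))-h_{Q_i}(f(X_i))\big)\Big|.$$

Return a kernel $\hat C$ whose largest discrepancy, over the pairs containing it, is smallest.

**Proposition 2 (Dimension-Free Learning).** *For any law of $(X,Q)$ and any class of $M$ kernels, with probability at least $1-\delta$,*

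$$\operatorname{err}(\hat C)\le3\min_{C\in\mathcal H}\operatorname{err}(C)+2\sqrt{2\log(2M^2/\delta)/n}.$$

## 4 Learning Guarantees and Lower Bounds for Scores

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless a subscript indicates otherwise.

**Theorem 1 (The Price of Scoring).** *There is an absolute $c>0$ such that the following holds for $M\ge2$ and $0<\varepsilon\le c$. Each family below has $n_{\rm any}\asymp\log M/\varepsilon^2$.*

1. *For belief functions, $n_{\rm score}\asymp\log M/\varepsilon^2$.*
2. *For probability intervals, $n_{\rm score}\asymp K\log M/\varepsilon^2$.*
3. *Fix $k\ge2$ and $\eta>0$. There are $K_0$ and $\varepsilon_0>0$, depending only on $k$ and $\eta$, such that for $K\ge K_0$ and $\varepsilon\le\varepsilon_0$ the $k$-monotone family satisfies*
$$2^{(1-\eta)K}\,\frac{\log M}{\varepsilon^2}\ \lesssim_{k,\eta}\ n_{\rm score}\ \lesssim\ 2^K\,\frac{\log M}{\varepsilon^2}.$$
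4. *For all credal sets and $K\ge5$,*
$$(c/\varepsilon)^{K/2-1}\log M\ \le\ n_{\rm score}\ \lesssim_K\ \varepsilon^{-K/2}\log M.$$

*Each upper bound on $n_{\rm score}$ is attained by empirical risk minimisation with an explicit loss.*

The exponential gaps occur already for two hypotheses and constant accuracy. The number of parameters does not explain them, since belief functions also have $2^K-2$ parameters.

**The Geometric Obstruction.** Let $B\subset\mathbb R^N$ be an origin-symmetric convex body. A *chart* is a map $z\mapsto C_z$ from $B$ to $\mathcal K$ such that $h_{C_z}(f)$ is affine in $z$ for every $f$. An *$(N,a)$-cube* is a chart on $[-1,1]^N$ for which there are $f_1,\dots,f_N\in[0,1]^K$ with

$$h_{C_z}(f_i)=h_{C_0}(f_i)+a_iz_i,\qquad a_i\ge a.$$

In a cube, $N$ upper expectations can be varied independently.

**Theorem 2 (Cubes Defeat Every Score).** *There is an absolute $c_0\in(0,1)$ with the following property. Suppose $\mathcal K$ contains an $(N,a)$-cube, $M\ge2$, $0<\varepsilon\le c_0a$ and*

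$$n\le c_0a^2N\log M/\varepsilon^2.$$

*Then every score-based learner has an instance and a compatible $p_0$ for which its output satisfies*

$$\mathbb P\Big(\mathbb E_X\mathrm{TV}\big(p_0(X),\hat C(X)\big)\le\varepsilon\Big)\le e^{-\lfloor\log_2M\rfloor/8}<9/10.$$

The proof constructs three random kernels and a sample whose joint law is invariant under rotating the kernels. When any two consecutive kernels are examined alone, the sample is almost indistinguishable from one for which the first is exactly correct. No order can favour the first member of all three pairs. A rank argument then amplifies this failure to give the factor $\log M$. See Appendix B.2.

The failure survives ensembling. On the hard instance, the error of a Minkowski average of members of $\mathcal H$ is the average of their errors. Applying the theorem to a randomly chosen member shows that an average of score-based learners has expected error at least $\varepsilon/9$.

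**Symmetric Families.** Suppose $\mathcal K$ is the image of an injective chart on $B$. Then $d(C_z,C_{z'})=\|z-z'\|$ for a norm on $\mathbb R^N$. Define

$$\gamma=\min\Big\{\max_{z\in B}|z|_H:\ |\cdot|_H\text{ is a Euclidean norm with }|\cdot|_H\ge\|\cdot\|\Big\}.$$

This is the Hilbert factorisation norm of the identity from the space with unit ball $B$ to $(\mathbb R^N,\|\cdot\|)$.

**Theorem 3 (Characterisation).** *For every such family there is $\varepsilon_0(\mathcal K)>0$ such that, for $\varepsilon\le\varepsilon_0(\mathcal K)$ and $M\ge2$,*

$$n_{\rm score}\asymp\gamma^2\log M/\varepsilon^2.$$

*Least squares in a minimising norm $|\cdot|_H$ attains this order.*

**Corollary 1 (Short Labels).** *There is a set of at most $2^{K+1}$ two-monotone labels, each therefore described by $K+1$ bits, with the following property. If predictions may be Minkowski mixtures of these labels, then for all sufficiently small $\varepsilon$, depending on $K$, every score needs $n\gtrsim2^KK^{-4}\log M/\varepsilon^2$.*

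**Specialisation to Relaxed Labels.** The labels $\{q:q_j\ge\alpha\}$ used by Wang and Chau are belief functions, with mass $\alpha$ on $\{j\}$ and $1-\alpha$ on $[K]$. Their mean kernel has masses only on the singletons and on $[K]$. A single $(K+1)$-way softmax head trained by cross-entropy therefore attains the rate in Theorem 1(1) on well-specified finite classes.

If annotators may also give upper bounds on class probabilities, every score loses a factor of order $K$. If they may bound probabilities of groups of classes, the factor can be exponential.

## 5 Conclusion and Future Work

On well-specified finite classes, the mean of random credal labels can be learned at a rate independent of the number of outcomes. Whether loss minimisation attains that rate depends on the label family. Cross-entropy attains it for belief functions. For intervals, $k$-monotone models of fixed order and general credal sets, a learner that attains it must adapt its comparisons to the competing predictors.

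**Limitations and Future Work.** The lower bounds are worst-case, use irregular predictors on large input sets, and have unoptimised constants. They do not exclude efficient losses tailored to one architecture. A gap of one remains in the exponent of Theorem 1(4), and we have no analogue of Theorem 3 for general asymmetric families. We make no computational or empirical claims.

## Appendix A Related Work

Credal learning theory has mainly bounded the risk of ordinary predictors (Caprio et al., 2024; Venkatesh et al., 2026; Wang and Chau, 2026). Aumann expectations are standard targets in partial identification (Beresteanu and Molinari, 2008). Kurisu et al. (2025) express them as least-squares minimisers and study the associated regression.

Birgé and Massart (1993) show that particular contrast estimators can be suboptimal on large classes. Aiyer et al. (2026) distinguish scores from general comparison algorithms for generative models, and prove lower bounds for all algorithms and for perplexity. We know of no earlier result separating all scores from pairwise comparison for well-specified credal prediction.

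Several ingredients are borrowed:

- Lemma 1 adapts the rank proof of the Sperner capacity of the cyclic triangle (Calderbank et al., 1993; Blokhuis, 1993).
- Lemma 4 is the standard exponential-moment argument (see van Erven et al., 2015).
- Packing a sphere to obtain many convex sets goes back to Dudley (1974).
- Appendix B.4 uses exchangeable pairs in the manner of Stein (1986).
- The projection loss averages decision problems, in a similar spirit to the randomised rules of Singh et al. (2025).

## Appendix B Proof

### B.1 Proofs of Propositions 1 and 2

**Proposition 1.** The first claim follows from $\mathrm{TV}(p_0,C)\le e(\bar Q,C)$. If $f(x)$ is the vector of classwise losses, the two risks under $C$ are $\mathbb E\,h_{C(X)}(f(X))$ and $1-\mathbb E\,h_{C(X)}(\mathbf 1-f(X))$. The corresponding risks under $Q$ equal those under $\bar Q$, which gives the second claim. The third follows from

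$$\operatorname{diam}C=\max_{f\in[0,1]^K}\{h_C(f)+h_C(\mathbf 1-f)-1\}.\qquad\square$$

**Proposition 2.** There are at most $M^2$ signed averages, each with terms in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta$ all are within $t=\sqrt{2\log(2M^2/\delta)/n}$ of their means. Each mean for a kernel $G$ has absolute value at most $\operatorname{err}(G)$.

Let $C^\circ$ minimise the error. Its largest discrepancy, and hence that of $\hat C$, is at most $\operatorname{err}(C^\circ)+t$. If $\hat C\ne C^\circ$, the two means for the pair $\{\hat C,C^\circ\}$ differ by $\mathbb E\,d(\hat C(X),C^\circ(X))$. This is therefore at most $2\operatorname{err}(C^\circ)+2t$, and the triangle inequality finishes the proof. $\square$

### B.2 Proof of Theorem 2

#### B.2.1 Setup and Standing Assumptions

Write $m=\lfloor\log_2M\rfloor$. The binomial entropy bound gives

$$\#\{v\in\{0,1\}^m:|v|\le m/50\}\le e^{m/10},\tag{2}$$

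where $|v|$ is the number of ones.

Fix a chart on $B$, and let $|\cdot|_B$ be the norm with unit ball $B$. A *cyclic design* is a tuple of bounded random vectors in $\mathbb R^N$ satisfying

$$(U_0,U_1,U_2,W)\overset{\rm law}=(U_1,U_2,U_0,W).$$

Its bias $b$, bias size $\beta$ and separation $\rho$ are given by

$$b(U_0,U_1)=U_0-\mathbb E[W\mid U_0,U_1],\qquad\beta^2=\mathbb E|b(U_0,U_1)|_B^2,\qquad\rho=\mathbb E\,e(C_{U_0},C_{U_1}).$$

Since $e(C_z,C_{z'})$ is a positively homogeneous function of $z-z'$, we can define $\rho$ even when the design leaves $B$. Scaling a design scales $\beta$ and $\rho$ by the same factor. By Jensen's inequality, we may bound the bias by conditioning on more information than $(U_0,U_1)$.

A *triangle* $(t_0,t_1,t_2;w)$ has directed edges $(t_0,t_1)$, $(t_1,t_2)$ and $(t_2,t_0)$. Drawing a bounded random triangle and rotating its vertices uniformly gives a cyclic design with $W=w$.

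#### B.2.2 From Cycles to Lower Bounds

**Lemma 1 (Orders on a Product of Triangles).** *Order $\mathbb Z_3^m$ totally. For each $v\in\{0,1\}^m$, there are at most $2^m$ points $\sigma$ for which $\sigma+v$ is the first element of $\sigma+\{0,1\}^m$.*

*Proof.* For such points $\sigma,\tau$, consider the matrix over $\mathbb F_3$ with entries

$$A_{\sigma\tau}=\prod_j(\tau_j+v_j-\sigma_j+1).$$

An entry is non-zero exactly when $\tau+v\in\sigma+\{0,1\}^m$. In that case $\sigma+v$ precedes or equals $\tau+v$. After sorting, $A$ is therefore triangular with non-zero diagonal, so its rows are independent. They are restrictions of multilinear polynomials in $\tau$, which form a space of dimension $2^m$. $\square$

**Lemma 2 (Condorcet Bound).** *Suppose a cyclic design takes values in $B/12$, with $\rho\ge100\varepsilon$ and $n\beta^2\le m/1800$. Then the conclusion of Theorem 2 holds.*

*Proof.* ***Step 1: a random instance.*** Let $X$ be uniform on a set of inputs identified with $[m]\times[T]$. Call $\{j\}\times[T]$ the $j$th block. At each input $x$, draw an independent copy $V(x)=(U_0(x),U_1(x))$ of $(U_0,U_1)$. The class consists of

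$$C^v(j,t)=C_{U_{v_j}(j,t)},\qquad v\in\{0,1\}^m,$$

with all kernels equal to $C_0$ elsewhere. Let $p_0(x)$ be a point of $C_{U_0(x)}$ farthest from $C_{U_1(x)}$.

To generate a label at $x$, draw fresh $(U_2,W)$ from its conditional law given $V(x)$. For $r\in\mathbb Z_3$, put $b_r=b(U_r,U_{r+1})$, so that $|b_r|_B\le1/6$. Given these variables, draw independent signs $\xi_0,\xi_1,\xi_2$ with means $6|b_0|_B,0,0$. With the convention $0/0=0$, set

$$Z=W+\frac16\sum_{r\in\mathbb Z_3}\xi_r\frac{b_r}{|b_r|_B}\in B,\qquad Q=C_Z.$$

Given $V$ and $x$, the mean of $Z$ is $\mathbb E[W\mid V(x)]+b_0=U_0(x)$. The chart is affine, so $\bar Q=C^{\mathbf 0}$. Each $V$ thus defines an instance, and $p_0$ is compatible.

***Step 2: a symmetric experiment.*** Let $D$ be the event that $X_1,\dots,X_n$ are distinct. Let $G$ be the event that the $2^m$ kernels are distinct and the learner returns $C^v$ with $|v|\le m/50$. Write $\mathbb P_*$ for the experiment in which every $\xi_0$ is instead a fair sign.

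Under $\mathbb P_*$, conditionally on $D$, we may draw the whole tuple $(U_0,U_1,U_2,W,\xi)$ independently at every input. This defines $C^\sigma$ for all $\sigma\in\mathbb Z_3^m$. Rotate the indices of $U$ and $\xi$ by $\sigma_j$ throughout block $j$, for each $j$. This preserves the joint law and leaves the sample, and hence the learner's order, unchanged. It transforms $G$ into the corresponding event $G_\sigma$ for the class $\{C^{\sigma+v}:v\in\{0,1\}^m\}$. All $G_\sigma$ therefore have the same probability.

The learner's order induces a total order on $\mathbb Z_3^m$, with ties between identical kernels broken arbitrarily. By Lemma 1 and (2), at most $2^me^{m/10}$ of the events $G_\sigma$ occur simultaneously. Hence

$$\mathbb P_*(G\cap D)\le(2/3)^me^{m/10}\le e^{-0.3m}.$$

***Step 3: change of measure.*** Including all latent variables, the likelihood ratio of the real experiment with respect to $\mathbb P_*$ is

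$$R=\prod_{i=1}^n\big(1+6|b(V(X_i))|_B\,\xi_{0,i}\big).$$

For distinct inputs, the $V(X_i)$ are independent. Thus $\mathbb E_*[R^2\mathbf 1_D]\le(1+36\beta^2)^n\le e^{m/50}$. Cauchy–Schwarz gives $\mathbb P(G\cap D)\le e^{-0.14m}$.

***Step 4: loss of coverage.*** As $T\to\infty$, with probability tending to one, $D$ holds and every block average of $e(C_{U_0(x)},C_{U_1(x)})$ is at least $\rho/2\ge50\varepsilon$. On this event the kernels are distinct, and

$$\mathbb E_X\mathrm{TV}\big(p_0(X),C^v(X)\big)\ge50\varepsilon|v|/m.$$

A value at most $\varepsilon$ then requires $G$. For $T$ large, chosen independently of the learner, the success probability is at most $e^{-m/8}$. Some realisation of $V$ satisfies the same bound. $\square$

#### B.2.3 A Cycle with Small Bias

**Lemma 3 (Dyadic Design).** *For every $N\ge1$ there is a scalar cyclic design with values in $[-3,3]$ such that $|b|\le6/\sqrt N$ and $\mathbb P(U_0=1,U_1=0)\ge1/(6N)$.*

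*Proof.* Choose $L=2^J$ with $\sqrt N/2<L\le\sqrt N$. Build a binary tree of directed edges, with root $(1,0)$ at depth zero. An edge $(t,t')$ of depth less than $J$, with midpoint $t''$, has children $(t',t'')$ and $(t'',t)$.

Write $t_e$ for the initial point of an edge $e$, and set

$$w_{\rm root}=1,\qquad w_e=2t_e-w_{\operatorname{parent}(e)}.$$

If the parent has depth $i$, then

$$|w_e-t_e|=|w_{\operatorname{parent}(e)}-t_e|\le|w_{\operatorname{parent}(e)}-t_{\operatorname{parent}(e)}|+2^{-i}.$$

Hence $|w_e-t_e|\le2$ for every $e$.

Give each tree edge $e=(t,t')$ its own weighted triangle:

- at depth less than $J$, the triangle $(t,t',t'';\,w_e)$ with weight $1$;
- at depth $J$, the triangle $(t,t',t;\ t+(w_e-t)/L)$ with weight $L$.

Draw a triangle in proportion to its weight and rotate it uniformly. The total weight is $L-1+L^2\le2N$, so the root edge appears as $(U_0,U_1)$ with probability at least $1/(6N)$.

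For each non-root tree edge $e$, group its occurrence in its own triangle with its occurrence in its parent's triangle. The weighted sum of $W-U_0$ over this group is

$$(w_e-t_e)+(w_{\operatorname{parent}(e)}-t_e)=0.$$

At the root, $W=U_0$. The only remaining occurrences are the last two edges of the depth-$J$ triangles, where $|W-U_0|\le3/L$. Conditioning on the group gives $|b|\le3/L\le6/\sqrt N$. $\square$

#### B.2.4 Formal Proof of Theorem 2

Use $N$ independent copies of this design as coordinates, and multiply by $s=700\varepsilon/a$. For small $c_0$, the resulting cyclic design lies in $B/12$, where $B=[-1,1]^N$.

By independence, the bias is computed coordinatewise, so $\beta\le6s/\sqrt N$. With probability at least $1-e^{-1/6}>1/7$, some coordinate of $U_0-U_1$ equals $s$. The cube property then gives $\rho\ge as/7=100\varepsilon$.

Lemma 2 applies whenever $n\le mN/(64800s^2)$. This follows from the assumed bound on $n$ when $c_0$ is small. $\square$

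### B.3 Proof of Theorem 1

#### B.3.1 Unrestricted Learners

Proposition 2 gives the upper bound. For the lower bound, note that all four families contain the singletons. Take $X$ uniform on $[m]$ and $\sigma$ uniform on $\{\pm1\}^m$. At input $j$, let the label be $\{e_1\}$ with probability $1/2+50\varepsilon\sigma_j$ and $\{e_2\}$ otherwise, where $e_y$ is the point mass at $y$. Let $\mathcal H$ contain the $2^m$ possible mean kernels.

The two candidates at each input are $100\varepsilon$ apart. An output with error at most $\varepsilon$ therefore recovers all but $m/50$ signs by nearest-candidate decoding. With fair labels, (2) bounds the probability of this recovery by $2^{-m}e^{m/10}$. The likelihood ratio has second moment $(1+10^4\varepsilon^2)^n$, so Cauchy–Schwarz gives $n_{\rm any}\gtrsim m/\varepsilon^2$. This also proves the lower bound in part 1.

#### B.3.2 Cubes in the Standard Families

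By Proposition 1, Theorem 2 bounds $n_{\rm score}$ from below. It remains to construct cubes.

**Capped Mixtures.** Suppose $N\ge2$, and that $v_i\in\Delta$ and $f_i\in[0,1]^K$ satisfy $\langle f_i,v_i-v_j\rangle\ge4a$ for $i\ne j$. Define

$$C_z=\Big\{\sum_i\lambda_iv_i:\ \sum_i\lambda_i=1,\ 0\le\lambda_i\le\frac{3+z_i}4\Big\}.$$

For a given $f$, let $i$ and $j$ index the largest and second largest values of $\langle f,v_\cdot\rangle$. All caps lie in $[1/2,1]$, so

$$h_{C_z}(f)=\langle f,v_j\rangle+\frac{3+z_i}4\langle f,v_i-v_j\rangle.$$

This is an $(N,a)$-cube.

**Intervals.** Taking $v_i=f_i=e_i$ gives a $(K,1/4)$-cube of interval sets. This proves the lower bound in part 2.

**All Credal Sets.** The central section $P=\{s\in[-1,1]^K:\sum_ys_y=0\}$ has $(K-1)$-volume at least $2^{K-1}$ (Vaaler, 1979). By radial integration, some centred sphere $S$ in its hyperplane meets $P$ in area at least $2^{K-1}/\sqrt K\ge1$.

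Take a maximal $t$-separated set $s_1,\dots,s_N$ in $S\cap P$, with $t=4\sqrt{aK}$. Surface area is monotone on convex bodies, so a ball of radius $t$ meets $S$ in area at most that of a $(K-2)$-sphere of radius $t$. By Stirling's formula, this area is at most $(c_1a)^{K/2-1}$ for an absolute $c_1$. The balls around the $s_i$ cover $S\cap P$, and hence $N\ge(c_1a)^{1-K/2}$.

Put $v_i=(\mathbf 1+s_i)/K$ and $f_i=(\mathbf 1+s_i)/2$. The $s_i$ have equal length, so

$$\langle f_i,v_i-v_j\rangle=\frac{|s_i-s_j|_2^2}{4K}\ge4a.$$

Take $a=\varepsilon/c_0$, so that $N\ge2$ for small $\varepsilon$. Theorem 2 gives $n_{\rm score}\ge N\log M$, which proves the lower bound in part 4.

**The $k$-Monotone Family.** Start with the belief function

$$g_0(A)=\frac1k\sum_{j=1}^k\binom{|A|}j\Big/\binom Kj.$$

For $1\le|I|=j\le k$, the difference $\partial_Ig_0$ is at least the mass of $I$, and so at least $1/(kK^j)$.

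Choose $\lambda\in(0,1/6)$ so that the binary entropy of $3\lambda$ is at most $\eta/2$ bits; we may assume $\eta<1$. Put $r=\lambda K$. For large $K$, greedy packing gives $N\ge2^{(1-\eta)K}$ sets $T_i$ such that $\varnothing,[K],T_1,\dots,T_N$ have pairwise Hamming distances greater than $3r$. We may also assume $r\ge k$. Define

$$\psi(t)=(1-t/r)_+^k,\qquad a=\frac{(\lambda/k)^k}k,\qquad g_z(A)=g_0(A)-a\sum_iz_i\,\psi(|A\triangle T_i|).$$

A Boolean subcube of dimension $j\le k$ meets the support of at most one summand. On that subcube, the mixed difference of $\psi(|A\triangle T_i|)$ is, up to sign, a $j$th forward difference of $\psi$ at a non-negative integer. Its magnitude is at most $\operatorname{ess\,sup}_{t\ge0}|\psi^{(j)}(t)|\le(k/r)^j$.

Since $a(k/r)^j\le1/(kK^j)$, and the values at $\varnothing$ and $[K]$ are unchanged, every $g_z$ is $k$-monotone. By (1), these sets form a chart, with $h_{g_z}(\mathbf 1_{T_i^c})=1-g_0(T_i)+az_i$. This is an $(N,a)$-cube with $a$ independent of $K$, which proves the lower bound in part 3.

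#### B.3.3 Losses Attaining the Upper Bounds

**Lemma 4 (Exponential Moment).** *Let $p\ge1$. Suppose that for every random label $Q\in\mathcal K$ with mean $\bar Q\in\mathcal K$, the loss $\ell(\bar Q,Q)$ is almost surely finite and*

$$\mathbb E\exp\big(\ell(\bar Q,Q)-\ell(C,Q)\big)\le1-d(C,\bar Q)^p/\kappa\qquad\text{for all }C\in\mathcal K.$$

*Then every empirical risk minimiser has error at most $\varepsilon$, with probability at least $9/10$, once $n\ge\kappa\varepsilon^{-p}\log(10M)$.*

*Proof.* Apply the hypothesis conditionally on $X$. If $\operatorname{err}(C)>\varepsilon$, Jensen's and Markov's inequalities show that the empirical loss of $C$ is at most that of $\bar Q$ with probability at most $e^{-n\varepsilon^p/\kappa}$. Take a union bound. $\square$

**Cross-Entropy Losses.** Suppose $\Lambda$ maps $\mathcal K$ to probability vectors and $\mathbb E\Lambda(Q)=\Lambda(\bar Q)$. Use

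$$\ell(C,Q)=-\tfrac12\sum_i\Lambda_i(Q)\log\Lambda_i(C).$$

Coordinates with $\Lambda_i(\bar Q)=0$ have $\Lambda_i(Q)=0$ almost surely and can be omitted. By the weighted arithmetic–geometric mean inequality, the moment in Lemma 4 is at most

$$\mathbb E\sum_i\Lambda_i(Q)\sqrt{\Lambda_i(C)/\Lambda_i(\bar Q)}=1-H^2\big(\Lambda(C),\Lambda(\bar Q)\big),$$

where $H^2(p,q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\ge\frac12\mathrm{TV}(p,q)^2$. Each of the following maps is affine in the support function, and gives $p=2$ in Lemma 4.

*Belief functions.* Let $\Lambda$ be the mass function. By (1), $d\le\mathrm{TV}(\mu,\mu')$, so $\kappa=2$.

*The $k$-monotone family.* Let $\Lambda=2^{-K}(g(A),1-g(A))_{A\subseteq[K]}$. The event attaining the maximum in (1) contributes at least $2^{-K}d^2/2$ to $H^2$, so $\kappa=2^{K+1}$.

*Intervals.* Let $\Lambda=(2K)^{-1}(l_y,1-l_y,u_y,1-u_y)_y$. Name the two sets so that the primed upper probability exceeds the unprimed one by $d$ on some event $A$. Then either $u(A)+d\le\min\{u'(A),1\}$, or $l'(A^c)+d\le l(A^c)\le1$. In the first case,

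$$\sum_{y\in A}\big(\sqrt{u'_y}-\sqrt{u_y}\big)^2\ge\big(\sqrt{u'(A)}-\sqrt{u(A)}\big)^2\ge d^2/4.$$

The second case is the same with the lower bounds on $A^c$. Thus $\kappa=16K$.

**A Projection Loss for All Credal Sets.** Translate $\Delta$ by its barycentre, so that it lies in the unit ball of a Euclidean space of dimension $K-1$. Let $y$ be uniform on the ball of radius $6$. Write $\theta_C(y)=y-\Pi_Cy$, where $\Pi_C$ is Euclidean projection. Define

$$\Psi_Q(\theta)=h_Q(\theta)-\langle y,\theta\rangle+\tfrac12|\theta|^2,\qquad\ell(C,Q)=\tfrac1{784}\,\mathbb E_y\Psi_Q(\theta_C(y)).$$

***Step 1: the exponential moment.*** The function $\Psi_{\bar Q}=\mathbb E_Q\Psi_Q$ is 1-strongly convex. It is minimised at $\theta_{\bar Q}$, because $\Pi_{\bar Q}y\in\partial h_{\bar Q}(\theta_{\bar Q})$. Also, $\Psi_Q$ is 14-Lipschitz on $\{|\theta|\le7\}$.

Put $\Gamma=\mathbb E_y|\theta_C-\theta_{\bar Q}|^2\le4$. The difference $\ell(C,Q)-\ell(\bar Q,Q)$ has mean at least $\Gamma/1568$ and magnitude at most $\sqrt\Gamma/56$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the moment in Lemma 4 is at most $1-\Gamma/3136$.

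***Step 2: comparison with Hausdorff distance.*** Let $\delta>0$ be the Euclidean Hausdorff distance between the two sets, so that $d\le\sqrt K\delta$. We show that $\Gamma\gtrsim_K\delta^{K/2}$.

Name the sets $C_1,C_2$ so that some $q\in C_1$ has distance $\delta$ from $C_2$, and put $\nu=(q-\Pi_{C_2}q)/\delta$. Then $\nu$ is an outer normal to $C_2$ at $q-\delta\nu$. It is also an outer normal to $C_1$ at $q$, since $h_{C_1}(\nu)\le h_{C_2}(\nu)+\delta$. For $v\perp\nu$ and $t\ge0$, the squared distances from $q+v+t\nu$ to $C_1$ and $C_2$ therefore lie in

$$[t^2,\ t^2+|v|^2]\qquad\text{and}\qquad[(t+\delta)^2,\ (t+\delta)^2+|v|^2],$$

respectively. Let $F=\frac12\big(\operatorname{dist}(\cdot,C_2)^2-\operatorname{dist}(\cdot,C_1)^2\big)$, so that $\nabla F=\theta_{C_2}-\theta_{C_1}$. On the ball $|v|\le2$ in $\nu^\perp$, define

$$\phi(v)=\int_0^1\big[F(q+v+(t+2)\nu)-F(q+v+t\nu)\big]\,dt\ \ge\ 2\delta-|v|^2.$$

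All points involved have norm at most $6$. Both $\phi$ and $\nabla\phi$ are integrals of components of $\nabla F$ along segments parallel to $\nu$. Cauchy–Schwarz and Fubini give $\int(\phi^2+|\nabla\phi|^2)\lesssim_K\Gamma$.

This ball has dimension $D=K-2\ge3$, and $\phi\ge\delta$ on $|v|\le\sqrt\delta$. The Sobolev embedding $H^1\subset L^{2D/(D-2)}$ yields

$$\Gamma\ \gtrsim_K\ \|\phi\|_{2D/(D-2)}^2\ \gtrsim_K\ \delta^2\,\delta^{(D-2)/2}=\delta^{K/2}.$$

Lemma 4 applies with $p=K/2$, which completes the proof of Theorem 1. $\square$

### B.4 Proofs of Theorem 3 and Corollary 1

**Upper Bound.** Use $\ell(C_z,C_Z)=|z-Z|_H^2/(4\gamma^2)$, and put $t=|z-\mathbb EZ|_H\le2\gamma$. The excess loss over the mean prediction has expectation $t^2/(4\gamma^2)$ and lies in an interval of length $t/\gamma$. By Hoeffding's lemma, the moment in Lemma 4 is at most

$$e^{-t^2/(8\gamma^2)}\le1-t^2/(16\gamma^2).$$

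Since $t\ge d$, the lemma applies with $p=2$ and $\kappa=16\gamma^2$.

**Lower Bound.** We construct a cyclic design with $\rho>0$ and $\beta\lesssim\rho/\gamma$.

***Step 1: two systems with equal covariance.*** The Lindenstrauss–Pełczyński criterion (Pisier, 1986, Chapter 2) states that $\gamma$ is the least constant such that, for all finite systems of vectors,

$$\sum_iu_iu_i^\top\preceq\sum_jv_jv_j^\top\quad\Longrightarrow\quad\sum_i\|u_i\|^2\le\gamma^2\sum_j|v_j|_B^2.$$

Choose systems satisfying the premise with $\sum_j|v_j|_B^2=1$ and $\sum_i\|u_i\|^2\ge\gamma^2/2$. Add further $u_i$ to make the two matrices equal.

Replace each non-zero $u_i$ by $m_i=\lceil L\|u_i\|^2\rceil$ copies of $u_i/\sqrt{m_i}$, and pad the $v_j$ with zeros to the same length $p$. As $L\to\infty$, the new value of $p^{-1}(\sum_i\|u_i\|)^2$ tends to the old value of $\sum_i\|u_i\|^2$. We may therefore assume

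$$\sum_i\|u_i\|\ge\gamma\sqrt p/2.$$

The $N\times p$ matrices $\mathbf U,\mathbf V$ with these columns satisfy $\mathbf U\mathbf U^\top=\mathbf V\mathbf V^\top$. Hence $\mathbf U=\mathbf VO$ for an orthogonal matrix $O$.

***Step 2: an exchangeable pair.*** Draw $\theta$ uniformly from the unit sphere of $\mathbb R^p$, and obtain $\theta'$ by negating one uniformly chosen coordinate. For an independent fair sign $\zeta$, set

$$(Y,Y')=\begin{cases}(\mathbf U\theta,\mathbf U\theta'),&\zeta=1,\\(\mathbf V\theta,\mathbf V\theta'),&\zeta=-1.\end{cases}$$

The pair is exchangeable given $\zeta$. By rotation invariance, $Y$ is independent of $\zeta$. Cauchy–Schwarz applied to $\mathbf V\theta$ then gives $|Y|_B\le1$ almost surely. Moreover,

$$\mathbb E[Y-Y'\mid Y,\zeta]=2Y/p,\qquad\mathbb E[\zeta(Y-Y')\mid Y]=\mathbb E[\zeta(Y-Y')\mid Y']=0.\tag{3}$$

***Step 3: the design.*** Put $\tau=p^{-2}$. With probabilities $1-\tau$ and $\tau$, respectively, use the triangles

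$$\Big(Y,Y',Y';\ \frac{Y+Y'}2\Big)\qquad\text{and}\qquad\Big(Y,Y',0;\ \frac{Y+Y'}2+\frac{2-\tau}{2\tau}\,\zeta(Y-Y')\Big).$$

Rotate uniformly, and classify the selected edge by its position in these formulas.

*Edges $(Y,Y')$ and $(Y',Y)$.* These have total probability $(2-\tau)/3$. Given this case, $(U_0,U_1,\zeta)$ has the law of $(Y,Y',\zeta)$ and is independent of which triangle was used. The second triangle has conditional probability $\tau/(2-\tau)$. The conditional mean of $W$ given $(U_0,U_1,\zeta)$ is therefore

$$\frac{U_0+U_1}2+\frac{\zeta(U_0-U_1)}2.$$

The bias is $0$ when $\zeta=1$ and $U_0-U_1$ when $\zeta=-1$. Its mean square is at most $\mathbb E|\mathbf V(\theta-\theta')|_B^2=4/p^2$.

*The edge $(Y',Y')$.* By (3) and exchangeability, the bias is $Y'/p$. This contributes at most $1/p^2$.

*Edges $(Y',0)$ and $(0,Y)$.* By (3), the term containing $\zeta$ has conditional mean zero, so the bias has norm at most $2$. These edges have probability $2\tau/3$ and contribute at most $3/p^2$.

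Thus $\beta^2\le8/p^2$. For an exchangeable pair, the mean of $e$ is at least half the mean of $d$. Using only the first case with $\zeta=1$, together with $\mathbb E|\theta_1|\ge(3p)^{-1/2}$, we obtain

$$\rho\ge\frac1{12}\,\mathbb E\|\mathbf U(\theta-\theta')\|=\frac{\mathbb E|\theta_1|}{6p}\sum_i\|u_i\|\ge\frac\gamma{21p}.$$

***Step 4: scaling.*** Multiply the design by $100\varepsilon/\rho$. It is bounded, so it lies in $B/12$ for all sufficiently small $\varepsilon$, with a threshold independent of $M$. Its bias size is now $O(\varepsilon/\gamma)$, and Lemma 2 gives $n_{\rm score}\gtrsim\gamma^2\log M/\varepsilon^2$. $\square$

**Corollary 1.** Let $g_0(A)=(|A|/K)^2$ and $a=1/(2K^2)$. For $T\subseteq[K]$, put $\chi_T(A)=(-1)^{|A\cap T|}$ on non-empty proper subsets $A$, and $\chi_T=0$ on $\varnothing$ and $[K]$. The first and second differences of $g_0$ are at least $2a$ and $4a$, so the labels $g_0\pm a\chi_T$ are 2-monotone.

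Their mixtures form a symmetric family whose norm $\|\cdot\|$ is, by (1), the supremum norm on $\mathbb R^{2^K-2}$. For any Euclidean norm dominating it, orthogonality of the characters gives

$$2^{-K}\sum_T|a\chi_T|_H^2=a^2\sum_{A\ne\varnothing,[K]}|e_A|_H^2\ge a^2(2^K-2),$$

where the $e_A$ are the coordinate vectors. Hence $\gamma^2\gtrsim2^K/K^4$.

Finally, any label in this family can be randomly rounded to one of the listed labels without changing its mean. A score that succeeds on the listed labels thus gives a randomised score that succeeds on the whole family, and Theorem 3 applies. $\square$
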